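\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\x}{\bar x}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{A universal hybrid method without extrapolation step:\\
optimal strong convergence beyond Lipschitz continuity and monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Malitsky and Semenov proved that the nearest solution of a monotone Lipschitz variational inequality can be approached in norm with one projection and one operator value per iteration. We give a hybrid method with the same cost per iteration for a much wider class of problems, and we find its rate of strong convergence. Under the Minty condition, the rate is an explicit function of a modulus of continuity, an error bound and a hypomonotonicity constant, which may be infinite. The method needs to know none of the three. A lower bound, valid also for randomized and parallel methods, shows that the rate is optimal up to a constant factor in all three simultaneously. For monotone mappings the method converges strongly without any error bound.
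\end{abstract}

\section{Introduction}\label{intro}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A\colon C\to H$ be continuous. Denote by $S$ the set of points $x^*\in C$ that solve the variational inequality
\begin{equation}\label{vip}
(Ax^*,x-x^*)\ge 0\quad\forall x\in C.
\end{equation}
Given $x_0\in H$, we seek the solution $\x=P_Sx_0$ nearest to $x_0$. Put $d=\dist(x_0,S)$, and let $D>0$ satisfy $D\ge d$. With $\mathcal N_C$ the normal cone, put $F=A+\mathcal N_C$ and $\res(y)=\dist(0,Fy)$ for $y\in C$. We use the following conditions.
\begin{itemize}
\item[(C1)] $S\neq\emptyset$, and $(Ay,y-w)\ge0$ for all $y\in C$, $w\in S$ (the Minty condition).
\item[(C2)] For some $\gamma\in[0,\infty]$,
$$(Ax-Ay,x-y)\ge-\gamma\n{x-y}^2\quad\forall x,y\in C.$$
Thus $\gamma=0$ means monotonicity, and $\gamma=\infty$ means no restriction.
\item[(C3)] $\n{Ax-Ay}\le\rho(\n{x-y})$ for all distinct $x,y\in C$. Here $\rho\colon(0,\infty)\to(0,\infty)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. If $\gamma=\infty$, we also require $\rho(0+)=0$.
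\item[(C4)] $\res(y)\ge r(h)$ whenever $h\in(0,D]$, $y\in C$ and $\dist(y,S)\ge h$. Here $r\colon(0,D]\to(0,\infty)$ and $r(h)/h$ is nondecreasing.
\end{itemize}
The convergence theorem needs only the following consequence of the error bound (C4).
\begin{itemize}
\item[(C4$'$)] $\res(y)\ge r(h)$ whenever $h\in(0,D]$, $y\in C$ and $\n{y-x_0}\le d-h$, with $r$ as above.
\end{itemize}
Every solvable monotone problem satisfies (C1), and it satisfies (C4$'$) with some $r$ (Lemma~\ref{auto}). So our setting contains that of Malitsky and Semenov \cite{MS}, where $\gamma=0$ and $\rho(t)=Lt$.

From the current approximation $x$, our method sets $y_1=z_1=P_Cx$ and iterates
\begin{equation}\label{our}
\begin{cases}
z_{i}=P_C(y_{i-1}-\la Az_{i-1}),\\
y_{i}=z_{i}-\la(Az_{i}-Az_{i-1}),\\
x\leftarrow P_{W\cap Q}\,x_0\quad\text{as soon as }\n{y_i-x}\ge s\sqrt i .
\end{cases}
\end{equation}
The halfspaces $W$, $Q$ and the rules for $\la$ and $s$ are given in Section~\ref{algorithm}. They do not involve $\gamma$, $\rho$ or $r$.

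To describe the rate, for $h\in(0,D]$ let $\ell(h)=\min\{h,r(h)/\gamma\}$, which is $h$ for $\gamma=0$ and $0$ for $\gamma=\infty$. Put
\begin{equation}\label{N}
\sigma(h)=\max\bigl\{t\in(0,h]\colon t\rho(t)\le r(h)\max\{t,\ell(h)\}\bigr\},
\qquad N(h)=\frac{Dh}{\sigma(h)^2}.
\end{equation}
Theorem~\ref{upper} says that the method comes within $O(\sqrt{Dh})$ of $\x$ in $O(N(h))$ iterations. Theorem~\ref{lower} says that no method does better, provided $\rho(D)/r(D)$ exceeds an absolute constant. There is no logarithmic gap between the two bounds.

For example, if $\rho(t)=Lt$, $\gamma\le L$ and $r\le\rho$, then
$$N(h)=\frac{LD}{r(h)}\max\Bigl\{1,\frac{\gamma h}{r(h)}\Bigr\}.$$
If $\rho(t)=Lt^\nu$ and $r(h)=\mu h^\theta$ with $0\le\nu\le1\le\theta$, then the optimal error after $n$ iterations is of order $n^{-\tau}$, with $\tau$ as follows.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}
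\hline
 & $\gamma=0$ & $0<\gamma<\infty$ & $\gamma=\infty$, $\nu>0$\\ \hline
$\tau$ & $\dfrac{1+\nu}{2(2\theta+1-\nu)}$ & $\dfrac{1+\nu}{2(4\theta-1-\nu)}$ & $\dfrac{\nu}{2(2\theta-\nu)}$\\[6pt] \hline
\end{tabular}
\end{center}

\section{Relation to the previous work}
Projecting $x_0$ onto two halfspaces in order to force strong convergence is an idea of Haugazeau \cite{Hau}. Solodov and Svaiter \cite{SS00} combined it with inexact proximal steps. Nadezhkina and Takahashi \cite{NT} and Censor, Gibali and Reich \cite{CGR} combined it with extragradient steps, at the price of two values of $A$ per iteration. Building on Popov \cite{Pop}, Malitsky and Semenov \cite{MS} reduced this to one value with the scheme
\begin{equation}\label{ms}
z_{n+1}=P_C(x_n-\la Az_n),\qquad x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{equation}
whose halfspace $C_n$ carries an explicit error term. Their theorem gives $x_n\to\x$ for monotone $L$-Lipschitz $A$ and $\la<1/(2L)$, without a rate. Strong convergence is also known for uniformly continuous monotone mappings; see, e.g., \cite{SLD}.

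Anchored methods now achieve a residual of order $1/n$ at the same cost per iteration \cite{CZ}. The recent method of Li, Sun, Wang, Zhang and Zhao \cite{SHARP} has this residual and converges strongly to $\x$ for $\la<1/(2L)$. These results require monotonicity and a known Lipschitz constant, and they give no rate for $\n{x_n-\x}$.

The closest earlier results are rates in norm under error bounds. Pang \cite{Pang} proved the rate $n^{-1/2}$ for Haugazeau's algorithm applied to convex inequalities with a linear error bound. He also gave a lower bound within a model of projection algorithms. Barros, Guigues, Behling and Santos \cite{BGBS} obtained rates in norm for Halpern iterations under H\"older error bounds. Finding $\x$ is also a hierarchical variational inequality. For such problems with monotone Lipschitz data, rates under sharpness assumptions appear in \cite{SY,DMSS}.

Outside the monotone Lipschitz class, the complexity results known to us concern a gap or a residual. They include universal methods for H\"older monotone mappings \cite{SGDAT}, and methods under Minty-type conditions for H\"older \cite{DL} or hypomonotone \cite{LRLY} mappings. Our contribution is the sharp complexity of finding $\x$ over the whole family of classes (C1)--(C4), attained by one method.

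Several ingredients are borrowed. For constant $\la$, the first two lines of \eqref{our} are the forward-reflected-backward method of Malitsky and Tam \cite{MT}. The halfspace with an error term follows \cite{MS}. The step size test with additive slack follows Nesterov \cite{Nes}. Abandoning a target once a budget is spent is familiar from level methods \cite{GK}. Our lower bound hides coordinates in the manner of Nemirovski and Yudin \cite{NY}. The additions here are the stopping rule in \eqref{our}, the schedule for $s$ that avoids a logarithmic price for adaptivity, and the construction of hard mappings for every $\gamma$, $\rho$ and $r$.

\section{Preliminaries}
By (C1) and continuity of $A$ along segments, $S=\{w\in C\colon (Ay,y-w)\ge0\ \forall y\in C\}$. Hence $S$ is closed and convex, and $\x$ is well defined. Put
$$Q(x)=\{w\in H\colon (x-w,x_0-x)\ge0\},\qquad E(x)=d^2-\n{x-x_0}^2 .$$
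The first lemma is the standard basis of hybrid methods.

\begin{lemma}\label{hybrid}
Let $S\subseteq Q(x)$. Then $\n{x-\x}^2\le E(x)$. If $W\supseteq S$ is closed and convex and $x^+=P_{W\cap Q(x)}x_0$, then $S\subseteq Q(x^+)$ and $E(x^+)\le E(x)-\n{x^+-x}^2$.
\end{lemma}
\begin{proof}
Every $w\in Q(x)$ satisfies $\n{w-x_0}^2\ge\n{w-x}^2+\n{x-x_0}^2$. Take $w=\x$ and $w=x^+$. The inclusion $S\subseteq Q(x^+)$ follows from the variational characterization of the projection.
\end{proof}

We quote the next two results.

\begin{lemma}[Rockafellar {\cite[Theorem 3]{Roc}}, Minty; see \cite{BC}]\label{maximal}
If $A'\colon C\to H$ is monotone and continuous, then $F'=A'+\mathcal N_C$ is maximal monotone. Consequently, $F'+\mu I$ is surjective for every $\mu>0$, and $u_k\in F'p_k$, $u_k\to0$, $p_k\rightharpoonup p$ imply $0\in F'p$.
\end{lemma}

\begin{lemma}[Benyamini and Sternfeld \cite{BS}]\label{retract}
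There are $\kappa\ge1$ and a $\kappa$-Lipschitz map $U$ from the closed unit ball of $\ell_2$ to the unit sphere that is the identity on the sphere.
\end{lemma}

Two elementary facts complete the preparation.

\begin{lemma}\label{auto}
If $A$ is monotone and $S\ne\emptyset$, then (C4$'$) holds with some $r$.
\end{lemma}
\begin{proof}
Let $g(h)=\inf\{\res(y)\colon y\in C,\ \n{y-x_0}\le d-h\}$, with $\inf\emptyset=\infty$. If $g(h)=0$, weak compactness and Lemma~\ref{maximal} give a solution within $d-h$ of $x_0$, which is impossible. Since $g$ is nondecreasing, we can take $r(h)=(h/D)\min\{1,g(h)\}$.
\end{proof}

\begin{lemma}\label{scaling}
The set in \eqref{N} is a nonempty interval $(0,\sigma(h)]$. Moreover, $N(h)\ge D/h$, and $N(ah)\le N(h)/a$ for $1\le a\le D/h$.
\end{lemma}
\begin{proof}
For $a\ge1$ we have $\rho(t)\le\rho(at)\le a\rho(t)$, so $\rho$ is continuous. The function $t\rho(t)/\max\{t,\ell(h)\}$ is therefore continuous and nondecreasing, and it tends to $0$ as $t\to0$. This gives the first claim. The second follows from $\sigma(h)\le h$. Finally, $r(ah)\ge ar(h)$ and $\ell(ah)\ge a\ell(h)$. Hence $\sigma(ah)\ge a\sigma(h)$, which gives the third.
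\end{proof}

\section{Algorithm and its convergence}\label{algorithm}
The method consists of \emph{runs}. Each run looks for a halfspace that contains $S$ and is far from the current point.

\begin{algorithm}[A run]\label{run}
The input is $x\in H$, $s>0$ and an integer $m\ge2$. The step size $\la$ is shared with Algorithm~\ref{alg}.
\begin{enumerate}
\item Set $i=1$ and $y_1=z_1=P_Cx$, and compute $Az_1$.
\item If $\n{y_i-x}\ge s\sqrt i$, the run \emph{succeeds} with length $i$ and returns the halfspace
$$W=\{w\in H\colon \n{y_i-w}^2\le\n{x-w}^2+is^2/9\}.$$
Otherwise, if $i=m$, the run stops and \emph{fails}.
\item Compute $z=P_C(y_i-\la Az_i)$ and $Az$. If
\begin{equation}\label{test}
4\la\n{Az-Az_i}\le\max\{\n{z-z_i},s\}
\end{equation}
is violated, \emph{reject} $z$, halve $\la$ and repeat this step.
\item Set $z_{i+1}=z$, $\la_{i+1}=\la$ and $y_{i+1}=z-\la(Az-Az_i)$. Increase $i$ by one and go to step 2.
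\end{enumerate}
\end{algorithm}

\begin{algorithm}[Universal hybrid algorithm]\label{alg}
\leavevmode
\begin{enumerate}
\item Choose $x_0\in H$, $R_0>0$ and $\la_0>0$. Set $x=x_0$ and $j=1$.
\item Begin \emph{stage} $j$: set $T=m=2^j$, $R=\max\{R_0,2\n{x-x_0}\}$ and $\la=\la_0$.
\item Perform a run with $x$, $m$ and $s=R\sqrt m/T$. If it succeeds, replace $x$ by $P_{W\cap Q(x)}x_0$. If it fails, halve $m$.
\item If $m=1$, or if the successful runs of this stage have total length at least $5T$, increase $j$ by one and go to step 2. Otherwise go to step 3.
\end{enumerate}
\end{algorithm}

An \emph{iteration} is one execution of step 1 or one trial in step 3 of Algorithm~\ref{run}. Rejected trials are counted. Thus an iteration costs one projection onto $C$ and one value of $A$, as in \eqref{ms}. The projection onto two halfspaces is explicit \cite{BC}. We write $x_n$ for the value of $x$ just before iteration $n+1$.

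Until the end of the proof of Theorem~\ref{upper} we assume (C1)--(C3), (C4$'$) and
\begin{equation}\label{normal}
R_0\le D,\qquad \la_0\ge D/\rho(D).
\end{equation}
This does not restrict the choice of $R_0$ and $\la_0$; see Remark~\ref{free}.

\begin{lemma}\label{basic}
Suppose a run has produced $y_i$, and put $v_k=(y_{k-1}-y_k)/\la_k$ for $2\le k\le i$. Then $v_k\in Fz_k$, and for every $w\in C$
\begin{equation}\label{main}
\n{y_i-w}^2\le\n{x-w}^2+\frac{is^2}{9}-2\sum_{k=2}^i\la_k(v_k,z_k-w).
\end{equation}
If the run does not succeed at index $i$, then $\n{z_k-x}\le2s\sqrt k$ for all $k\le i$.
\end{lemma}
\begin{proof}
We have $\la_k(v_k-Az_k)=y_{k-1}-\la_kAz_{k-1}-z_k\in\mathcal N_C(z_k)$, so $v_k\in Fz_k$. Put $a_k=\n{y_k-z_k}$ and $b_k=\n{y_{k-1}-z_k}$. Expanding both squares around $z_k$ gives
\begin{equation}\label{ident}
\n{y_k-w}^2-\n{y_{k-1}-w}^2=a_k^2-b_k^2-2\la_k(v_k,z_k-w).
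\end{equation}
By \eqref{test}, $16a_k^2\le\n{z_k-z_{k-1}}^2+s^2\le2b_k^2+2a_{k-1}^2+s^2$. Since $a_1=0$, summation over $2\le k\le i$ yields $14\sum a_k^2\le2\sum b_k^2+is^2$. Hence $\sum(a_k^2-b_k^2)\le is^2/9$. Now sum \eqref{ident} and use $\n{y_1-w}\le\n{x-w}$ to obtain \eqref{main}.

The last claim is clear for $k=1$. If it holds for $k-1$, then with $t=s\sqrt k$ we get from \eqref{test}
$$\n{z_k-x}\le\n{y_k-x}+a_k\le t+\tfrac14\bigl(\n{z_k-x}+2t\bigr),$$
that is, $\n{z_k-x}\le2t$.
\end{proof}

\begin{lemma}\label{cost}
Algorithm~\ref{alg} is well defined and has the following properties.
\begin{itemize}
\item[i)] At all times $S\subseteq Q(x)$ and $R\le2D$. A successful run of length $i$ decreases $E(x)$ by at least $is^2/6$.
\item[ii)] Throughout every run, $\la\ge s/(8\rho(s))$.
\item[iii)] Stage $j$ has at most $8\cdot2^j+j+\chi$ iterations, where $\chi=\log_2(16\la_0\rho(D)/R_0)$.
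\end{itemize}
\end{lemma}
\begin{proof}
i) By (C1), $(v_k,z_k-w)\ge0$ for $w\in S$. Thus \eqref{main} gives $S\subseteq W$. Since $Q(x_0)=H$, Lemma~\ref{hybrid} shows inductively that $S\subseteq Q(x)$. Hence $E(x)\ge0$, so $\n{x-x_0}\le d$ and $R\le2D$. For a successful run put $Y=\n{y_i-x}\ge s\sqrt i$. The new point $x^+$ lies in $W$, so
$$Y^2-2Y\n{x^+-x}\le\n{y_i-x^+}^2-\n{x-x^+}^2\le Y^2/9 .$$
Therefore $\n{x^+-x}^2\ge(4Y/9)^2\ge is^2/6$, and Lemma~\ref{hybrid} applies.

ii) We have $\rho(t)\le\rho(s)\max\{t/s,1\}$, so \eqref{test} holds whenever $\la\le s/(4\rho(s))$. A halving therefore preserves the claimed bound. The bound holds at the start of a stage, because $s\le2D$ gives $s/\rho(s)\le2D/\rho(D)\le2\la_0$. Within a stage $s$ does not increase, and hence neither does $s/\rho(s)$.

iii) Since $R_0/T\le s\le2D$, part ii) gives $\la\ge R_0/(16T\rho(D))$. So there are at most $j+\chi$ rejections. Apart from these, the successful runs take fewer than $5T+T$ iterations. The failed runs take at most $T+T/2+\dots+2<2T$.
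\end{proof}

A successful run makes progress in proportion to its length. The next lemma shows that a failed run is useful too: if $s$ is small enough, it certifies that $x$ is already accurate.

\begin{lemma}\label{failure}
Let $0<h\le D/90$. If a run with $s\le\sigma(h)$ and $s\sqrt m\ge h$ fails, then $E(x)\le200dh$.
\end{lemma}
\begin{proof}
Write $\e=r(h)$ and $\ell=\ell(h)$, so that $s\rho(s)\le\e\max\{s,\ell\}$. We shall find $p\in C$ with
\begin{equation}\label{p}
\n{p-x}\le5h,\qquad\res(p)<90\e .
\end{equation}
This is enough. Indeed, $90\e\le r(90h)$, so (C4$'$) gives $\n{p-x_0}>d-90h$. Then $d-\n{x-x_0}<95h$, and $E(x)\le2d(d-\n{x-x_0})\le200dh$.

Suppose first that $\ell\le2s$. Then $\rho(s)\le2\e$. Take $p=z_2$. By Lemmas~\ref{basic} and~\ref{cost}, $\n{p-x}\le3s\le3h$ and
$$\res(p)\le\n{v_2}\le\frac{(1+\sqrt2)s}{\la_2}\le20\rho(s)\le40\e .$$

Now let $\ell>2s$. Then $\gamma<\infty$, $\gamma\ell\le\e$ and $s\rho(s)\le\e\ell$. Put $i=\lceil\ell^2/s^2\rceil$ and $t=s\sqrt i$. Then $2\le i\le m$ and $\ell\le t\le1.2\,\ell$. By Lemma~\ref{cost},
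$$\Lambda:=\sum_{k=2}^i\la_k\ge\frac{is}{16\rho(s)}=\frac{t^2}{16s\rho(s)}\ge\frac{t}{16\e}.$$
Put $\mu=5\gamma+1/\Lambda>\gamma$. Lemma~\ref{maximal}, applied to $A+\gamma I$, provides $p\in C$ with $u:=\mu(x-p)\in Fp$. We claim that $q:=\n{x-p}<4t$.

Assume that $q\ge4t$. For $2\le k\le i$ we have $\n{z_k-x}\le2t\le q/2$. By (C2) and the monotonicity of $\mathcal N_C$,
$$(v_k,z_k-p)\ge(u,z_k-p)-\gamma\n{z_k-p}^2\ge\frac{\mu q^2}{2}-\frac{9\gamma q^2}{4}\ge\frac{q^2}{2\Lambda}.$$
Then \eqref{main} with $w=p$ gives $\n{y_i-p}\le t/3$. On the other hand, $\n{y_i-p}\ge q-\n{y_i-x}>3t$. This contradiction proves the claim.

It follows that $\n{p-x}<4t\le5h$ and $\res(p)\le\mu q\le20\gamma t+64\e\le88\e$, which is \eqref{p}.
\end{proof}

Let $E_j$ and $R_j$, $j\ge1$, be the values of $E(x)$ and $R$ at the start of stage $j$. By Lemma~\ref{cost}, $(E_j)$ is nonincreasing and $(R_j)$ is nondecreasing.

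\begin{lemma}\label{stage}
If $0<h\le R_j/800$ and $2^j\ge3200N(h)$, then
$$E_{j+1}\le\max\{200dh,\ E_j-600hR_j\}.$$
\end{lemma}
\begin{proof}
Write $T=2^j$ and $R=R_j$. For $m=T,T/2,\dots,2$ the quantity $s\sqrt m=Rm/T$ takes the values $R,R/2,\dots,2R/T$. We have $R\ge800h$. Also $2R/T<h$, because $T\ge3200D/h$. So one of these values of $m$, say $m^*$, satisfies $800h\le Rm^*/T<1600h$. For the corresponding value $s^*$ of $s$,
$$\frac{800hR}{T}\le(s^*)^2\le\frac{3200Dh}{T}\le\sigma(h)^2 .$$
If a run with $m=m^*$ fails, then Lemma~\ref{failure} applies, since $h\le D/400$, and $E_{j+1}\le200dh$.

Otherwise every run of the stage has $s\ge s^*$, and the stage ends because its successful runs have total length at least $5T$. By Lemma~\ref{cost} they decrease $E(x)$ by at least $5T(s^*)^2/6\ge600hR$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{upper}
Assume (C1)--(C3), (C4$'$) and \eqref{normal}. Then the sequence $(x_n)$ of Algorithm~\ref{alg} converges strongly to $\x=P_Sx_0$. Moreover, there is $n_0$ such that for every $h\in(0,D]$
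\begin{equation}\label{rate}
\n{x_n-\x}^2\le800\,dh\qquad\text{whenever}\quad n\ge2^{17}N(h)+n_0 .
\end{equation}
If $R_0=D$ and $\la_0=D/\rho(D)$, one can take $n_0=168$. The same statements hold for the feasible points $P_Cx_n$.
\end{theorem}
\begin{proof}
Fix $h\le R_0/800$. By Lemma~\ref{stage}, $E_{j+1}\le\max\{200dh,E_j-600hR_0\}$ for all large $j$. Hence $\lim E_j\le200dh$. As $h$ can be arbitrarily small, $E_j\to0$, and $x_n\to\x$ by Lemma~\ref{hybrid}. In particular, there is a first index $j_0\ge1$ with $R_{j_0}\ge d$.

We next show that for $j\ge j_0$ and $h\in(0,D]$
\begin{equation}\label{contract}
2^j\ge3200N(h)\quad\Longrightarrow\quad E_{j+1}\le\max\{800dh,\ E_j/4\}.
\end{equation}
This is clear if $E_j\le800dh$. Otherwise put $h'=E_j/(800d)$. Then $h<h'\le d/800\le R_j/800$ and $N(h')\le N(h)$. Lemma~\ref{stage} with $h'$ gives $E_{j+1}\le\max\{E_j/4,\ E_j-\frac34E_jR_j/d\}=E_j/4$.

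Now fix $h\in(0,D]$, and let $J$ be the least integer with $2^J\ge\max\{3200N(h),4^{j_0}\}$. For $j_0\le j\le J$ we have
$$E_{j+1}\le\max\{800d\,2^{J-j}h,\ E_j/4\}.$$
If $2^{J-j}h\le D$, this follows from \eqref{contract} and Lemma~\ref{scaling}. If not, it follows from $E_{j+1}\le d^2$. Chaining these inequalities gives
$$E_{J+1}\le\max\{800dh,\ 4^{j_0-J}d^2\}.$$
Since $J\ge2j_0$ and $2^J\ge D/h$, the second term is at most $2^{-J}d^2\le dh$. So $\n{x-\x}^2\le800dh$ from the end of stage $J$ on.

By Lemma~\ref{cost}, the number of iterations in stages $1,\dots,J$ is at most
$$16\cdot2^J+J^2+J\chi\le19\cdot2^J+\chi^2\le2^{17}N(h)+38\cdot4^{j_0}+\chi^2 .$$
This proves \eqref{rate} with $n_0=38\cdot4^{j_0}+\chi^2$. For $R_0=D$ and $\la_0=D/\rho(D)$ we have $j_0=1$ and $\chi=4$. Finally, $\n{P_Cx_n-\x}\le\n{x_n-\x}$.
\end{proof}

\begin{remark}\label{free}
For arbitrary $R_0,\la_0>0$, condition \eqref{normal} can be arranged in the analysis. Replace $D$ by $\max\{D,R_0\}$ and extend $r$ by $r(h)=hr(D)/D$; this is allowed because (C4$'$) is void for $h>d$. Then multiply $\rho$ by a large enough constant $a\ge1$. The new function $\sigma'$ satisfies $\sigma'(ah)\ge\sigma(h)$ for $ah\le D$. So a poor choice of $R_0$ and $\la_0$ changes the constants in \eqref{rate}, but not the order of the rate.
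\end{remark}

In particular, the strong convergence proved in \cite{MS} for \eqref{ms} holds for Algorithm~\ref{alg} with no Lipschitz condition and no restriction on the parameters.

\begin{corollary}\label{conv}
Let $A$ be monotone, continuous and bounded on bounded subsets of $C$, and let $S\neq\emptyset$. Then $x_n\to P_Sx_0$ strongly for all $x_0\in H$, $R_0>0$ and $\la_0>0$.
\end{corollary}
\begin{proof}
Take $D=\max\{d,R_0\}$, $\gamma=0$, and $r$ from Lemma~\ref{auto}. Condition (C3) was used only for pairs of points at which the algorithm evaluates $A$. It was not used in Lemma~\ref{basic} or in Lemma~\ref{cost}~i). These two results give $\n{z_1-x_0}\le2D$. They also show that step 3 of a run is entered with $\n{z_i-x_0}\le5D$ and $\n{y_i-z_i}\le6D$. A trial point then satisfies $\n{z-z_i}\le6D+\la_0\n{Az_i}$. Thus all evaluations take place in a fixed bounded set. On this set (C3) holds with a constant function $\rho$, which we take large enough for \eqref{normal}. The proof of Theorem~\ref{upper} now applies.
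\end{proof}

\section{Optimality of the algorithm}
A \emph{method with $n$ rounds} is given $C$, $x_0$, $D$, $\gamma$, $\rho$ and $r$. In each round it chooses any finite set of points of $C$ and receives the values of $A$ at them. At the end it outputs a point $\hat x\in H$. Its choices may depend measurably on earlier answers and on a random seed. Algorithm~\ref{alg} is such a method, with one point per round. Put $c=400\kappa$, where $\kappa$ is the absolute constant of Lemma~\ref{retract}.

\begin{theorem}\label{lower}
Let $D,\gamma,\rho,r$ be as in (C2)--(C4), with $r(D)\le\rho(D)/c^2$, and let $h\in(0,D]$. For every method with at most $N(h)/(4c)$ rounds there is a problem in a separable Hilbert space that satisfies (C1)--(C4), $x_0\in C$ and $d\le D$, and on which
$$\n{\hat x-\x}^2\ge\frac{Dh}{32c}$$
with probability at least $1/2$. If $\gamma=0$, one can take $C=H$.
\end{theorem}

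We first fix the parameters of the construction. Put
$$\e=r(h),\qquad\sigma=\sigma(h),\qquad l=\max\{\sigma,\ell(h)\},\qquad b=h/c .$$
The hypothesis implies $r\le\rho/c^2$ on $(0,D]$. Therefore $\sigma^2\rho(h)/h\le\sigma\rho(\sigma)\le\e h\le h\rho(h)/c^2$, that is, $\sigma\le b$. In particular $\sigma<h$, so equality holds in \eqref{N}:
\begin{equation}\label{equal}
\sigma\rho(\sigma)=\e l .
\end{equation}
Let $L=\rho(\sigma)/\sigma$. Define $\varphi(t)=Lt$ for $0\le t\le\sigma$ and $\varphi(t)=\rho(t)$ for $t\ge\sigma$. Then $L\min\{t,\sigma\}\le\varphi(t)\le\rho(t)$ for $t>0$. The function $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing, so $\varphi$ is subadditive. Finally, put
$$n=\Bigl\lfloor\frac{N(h)}{4c}\Bigr\rfloor=\Bigl\lfloor\frac{Db}{4\sigma^2}\Bigr\rfloor,\qquad\eta=\frac{\sigma}{8n}.$$
Since $Db/\sigma^2\ge D/b\ge c$, we have $Db/8\le n\sigma^2\le Db/4$.

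Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let $a_i=e_i+(\sigma/b)e_0$ for $i\ge1$. Take indices $1\le i_1<\dots<i_{2n}$, to be chosen later. For $\xi\in\ell_2$ set $f_j(\xi)=(a_{i_j},\xi)-j\eta$, and define
$$K=\{\xi\colon(a_i,\xi)\le\sigma\ \ \forall i\ge1\},\qquad Z=\{\xi\in K\colon f_j(\xi)\le0\ \ \forall j\le2n\}.$$
The set $Z$ will be the solution set. The set $K$ is close to it but does not depend on the indices. Write $d_K$ and $d_Z$ for the distances from $\xi$ to these sets. Define the following functions of $\xi$:
$$\beta=\max\{0,f_1,\dots,f_{2n}\},\quad\omega=\max\{0,\beta-\sigma\},\quad M_j=\max\{0,f_1-\omega,\dots,f_j-\omega\},$$
with $M_0=0$, and
$$B\xi=\sum_{j=1}^{2n}(M_j-M_{j-1})a_{i_j},\qquad G\xi=\varphi(d_K)\frac{\xi-P_K\xi}{d_K}\quad(G=0\text{ on }K),$$
$$A_0=\frac{LB+G}{12},\qquad\alpha=\min\Bigl\{1,\frac{\max\{\beta,d_K\}}{\sigma}\Bigr\}.$$
All of $B$, $G$ and $\alpha$ vanish on $Z$. Below, $\Delta$ denotes the difference between the values of a function at two arbitrary points.

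\begin{lemma}\label{hard}
For any choice of the indices:
\begin{itemize}
\item[i)] $\n{\Delta A_0}\le\frac12\varphi(\n{\Delta\xi})$ and $|\Delta\alpha|\le\sqrt2\n{\Delta\xi}/\sigma$;
\item[ii)] $(\Delta A_0,\Delta\xi)\ge\frac{\e l}{24}(\Delta\alpha)^2$;
\item[iii)] if $d_Z\le4b$, then $\alpha\ge d_Z/(4b)$;
\item[iv)] if $d_Z\ge4b$, then $\n{A_0\xi}\ge\rho(d_Z+b)/32$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with $B$. Put $\tau_j=M_j-M_{j-1}$, $g_j=M_j+\omega-f_j$ and $M=M_{2n}=\min\{\beta,\sigma\}$. The numbers $\tau_j$, $g_j$, $\omega$ and $\sigma-M$ are nonnegative, and $\tau_jg_j=\omega(\sigma-M)=0$. Hence $\Delta\tau_j\Delta g_j\le0$ and $\Delta\omega\,\Delta M\ge0$. It follows that
\begin{multline}\label{B}
(\Delta B,\Delta\xi)=\sum_j\Delta\tau_j\Delta f_j=\sum_j\Delta\tau_j\Delta M_j+\Delta\omega\,\Delta M-\sum_j\Delta\tau_j\Delta g_j\\
\ge\sum_j\Delta\tau_j\Delta M_j=\frac12(\Delta M)^2+\frac12\sum_j(\Delta\tau_j)^2 .
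\end{multline}
As $\sigma\le b$, the last expression is at least $\frac12\n{\Delta B}^2$. So $B$ is $2$-Lipschitz. Also $\n{B\xi}\le\sqrt2\sigma$. Therefore $L\n{\Delta B}\le3L\min\{\n{\Delta\xi},\sigma\}\le3\varphi(\n{\Delta\xi})$.

We turn to $G$. Let $u=\xi-P_K\xi$, $u'=\xi'-P_K\xi'$ and $t=\n{\xi-\xi'}\ge\n{u-u'}$, with $\n u\ge\n{u'}$. If $u'=0$, then $\n{\Delta G}\le\varphi(t)$. Otherwise the unit vectors along $u$ and $u'$ differ by at most $\min\{2,t/\n{u'}\}$. Hence
$$\n{\Delta G}\le\varphi(\n u)-\varphi(\n{u'})+\varphi(\n{u'})\min\{2,t/\n{u'}\}\le3\varphi(t).$$
Together with $\n{a_i}\le\sqrt2$, this proves i).

For $\xi\notin K$ the vector $u/\n u$ is a subgradient of $d_K$ at $\xi$. So $(G\xi,\xi-\xi')\ge\varphi(d_K(\xi))(d_K(\xi)-d_K(\xi'))$ for all $\xi,\xi'$. Adding the same inequality with $\xi$ and $\xi'$ exchanged gives
\begin{equation}\label{G}
(\Delta G,\Delta\xi)\ge\Delta\varphi(d_K)\,\Delta d_K\ge L\bigl(\Delta\min\{d_K,\sigma\}\bigr)^2 .
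\end{equation}
Since $\sigma\alpha=\max\{M,\min\{d_K,\sigma\}\}$ and $L\sigma^2=\e l$, inequalities \eqref{B} and \eqref{G} imply ii).

For iii) we may assume $\alpha<1$. Then $\beta,d_K\le\alpha\sigma$, so $f_j(P_K\xi)\le3\alpha\sigma$ for all $j$. Subtracting $be_0$ from a point lowers every $(a_i,\cdot)$ by $\sigma$. Hence $P_K\xi-3\alpha be_0\in Z$, and $d_Z\le\alpha\sigma+3\alpha b\le4\alpha b$.

For iv), note that $K-be_0\subseteq Z$. So $d_K\ge d_Z-b$, which is at least each of $\frac34d_Z$, $\frac12(d_Z+b)$ and $\sigma$. Apply \eqref{B} and \eqref{G} to the points $\xi$ and $P_Z\xi$. This gives $12\n{A_0\xi}d_Z\ge\rho(d_K)d_K$. Therefore $\n{A_0\xi}\ge\rho(d_K)/16\ge\rho(d_Z+b)/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We define the problem in two cases. In both, to verify (C4) it suffices to show that every $y\in C\setminus S$, with $t=\dist(y,S)$, satisfies
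\begin{equation}\label{eb}
\text{either}\quad t\le h\ \text{ and }\ \res(y)\ge\e t/h,\qquad\text{or}\quad\res(y)\ge\rho(t)/32 .
\end{equation}
Indeed, $r(t)\le\e t/h$ for $t\le h$, we have $r\le\rho/32$, and both $r$ and $\rho$ are nondecreasing. We check \eqref{eb} with $S$ replaced by a closed set on which $A$ vanishes. This also shows that the set equals $S$.

\emph{Case 1: $l\ge b$.} This includes $\gamma=0$. Take $C=H=\ell_2$ and $A=A_0$. By Lemma~\ref{hard}, $A$ is continuous and monotone and satisfies (C3). If $0<d_Z\le4b$, apply ii) to $\xi$ and $P_Z\xi$ and use iii):
$$\n{A\xi}\ge\frac{\e l\alpha^2}{24d_Z}\ge\frac{\e d_Z}{384b}\ge\frac{\e d_Z}{h}.$$
If $d_Z\ge4b$, use iv). Thus \eqref{eb} holds, $S=Z$, and (C1)--(C4) are satisfied.

\emph{Case 2: $l<b$.} Now $\ell(h)<h$, so $\gamma\ge\e/l$. The residual of $A_0$ may be too small, and we enlarge it by a nonmonotone component. For $a\ge0$ and $\zeta\in\ell_2$ put
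$$V(a,\zeta)=\zeta\quad\text{if }\n\zeta\ge a,\qquad V(a,\zeta)=aU(\zeta/a)\quad\text{if }\n\zeta<a,$$
with $U$ from Lemma~\ref{retract}. Then $\n{V(a,\zeta)}=\max\{a,\n\zeta\}$ and $(V(a,\zeta),\zeta)\ge-a^2$. The map $V$ is $\kappa$-Lipschitz in $\zeta$. It is constant in $a$ for $a\le\n\zeta$. For $a>a'>\n\zeta$,
$$\n{V(a,\zeta)-V(a',\zeta)}\le(a-a')+a'\kappa\n\zeta\Bigl(\frac1{a'}-\frac1a\Bigr)\le2\kappa(a-a').$$
By continuity in $a$, we conclude that
\begin{equation}\label{V}
\n{\Delta V}\le\kappa\n{\Delta\zeta}+2\kappa|\Delta a| .
\end{equation}
Take $H=\ell_2\oplus\ell_2$, $C=\{y=(\xi,\zeta)\colon\n\zeta\le l\}$ and
$$Ay=\Bigl(A_0\xi,\ \frac{\e}{24\kappa l}V(a,\zeta)\Bigr),\qquad a=l\alpha(\xi).$$

Since $l\ge\sigma$, Lemma~\ref{hard}~i) and \eqref{V} give $\n{\Delta V}\le4\kappa l\min\{1,\n{\Delta y}/\sigma\}$ on $C$. By \eqref{equal}, $\e\le L\sigma$. So the second component of $A$ changes by at most $\varphi(\n{\Delta y})/6$. Hence $A$ is continuous and (C3) holds.

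Condition (C2) follows from Lemma~\ref{hard}~ii) and \eqref{V}:
$$(\Delta A,\Delta y)\ge\frac{\e}{24l}\bigl((\Delta a)^2-2|\Delta a|\n{\Delta\zeta}-\n{\Delta\zeta}^2\bigr)\ge-\frac{\e}{12l}\n{\Delta y}^2 .$$

The mapping $A$ vanishes on $Z\times\{0\}$. On the boundary of $C$ we have $V(a,\zeta)=\zeta$, which is an outward normal. Therefore $\res(y)=\n{Ay}$ on all of $C$. The distance $t$ from $y$ to $Z\times\{0\}$ is at most $d_Z+\n\zeta\le d_Z+b$. If $d_Z\le4b$, then $t\le5b\le h$, and by iii)
$$\n{Ay}\ge\frac{\e}{24\kappa}\max\Bigl\{\frac{d_Z}{4b},\frac{\n\zeta}{b}\Bigr\}\ge\frac{\e t}{120\kappa b}\ge\frac{\e t}{h}.$$
If $d_Z\ge4b$, use iv). So \eqref{eb} holds and $S=Z\times\{0\}$. Finally, for $w\in S$, part ii) gives
$$(Ay,y-w)\ge\frac{\e a^2}{24l}-\frac{\e a^2}{24\kappa l}\ge0,$$
which is (C1).

\emph{The starting point.} In Case 2 we identify $\xi$ with $(\xi,0)$. Put $\pi_j=\sigma-j\eta\in[\frac34\sigma,\sigma]$ and
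$$\bar\xi=be_0-\sum_{j=1}^{2n}\pi_je_{i_j},\qquad x_0=\bar\xi+\sum_{j=1}^{2n}\pi_ja_{i_j}=\Bigl(b+\frac\sigma b\sum_{j=1}^{2n}\pi_j\Bigr)e_0 .$$
We have $\bar\xi\in K$ and $f_j(\bar\xi)=0$ for all $j$. Thus $x_0-\bar\xi$ is normal to $Z$ at $\bar\xi$, and $\x=\bar\xi$. Also
$$d^2\le(2n\sigma^2/b)^2+2n\sigma^2\le D^2/4+Db/2\le D^2 .$$
Neither $x_0$ nor $C$ depends on the indices $i_j$.

\emph{The choice of the indices.} We may assume that the method uses exactly $n$ rounds. Let $A^{[k]}$ be defined like $A$, but from $f_1,\dots,f_k$ only. It depends only on the indices $i_1,\dots,i_k$. If a point satisfies
\begin{equation}\label{small}
|(\xi,e_{i_j})|\le\eta/2\quad\text{for all }j\ge k,
\end{equation}
then $f_j\le f_k$ there for all $j>k$. Hence $A$ and $A^{[k]}$ agree at that point.

Simulate the method, answering round $k$ with $A^{[k]}$. Let $X_k$ be the finite random set queried in round $k$, and let $X_{n+1}$ consist of the output. The set $X_k$ depends only on the seed and on $i_1,\dots,i_{k-1}$. The coordinates of a vector in $\ell_2$ tend to zero, and almost sure convergence implies convergence in probability. So we can choose deterministic indices $i_1<\dots<i_{2n}$ successively with the following property: for each $j$, with probability at least $1-1/(4n)$, all points of the sets $X_k$ with $k\le\min\{j,n+1\}$ satisfy $|(\xi,e_{i_j})|\le\eta/2$.

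With probability at least $1/2$ these $2n$ events all occur. Then \eqref{small} holds on $X_k$ for each $k$. By induction on the rounds, the simulation coincides with the true execution on $A$. The output satisfies \eqref{small} with $k=n+1$, so
$$\n{\hat x-\x}^2\ge\sum_{j=n+1}^{2n}\Bigl(\pi_j-\frac\eta2\Bigr)^2\ge\frac{n\sigma^2}{4}\ge\frac{Db}{32}=\frac{Dh}{32c}.\qedhere$$
\end{proof}

Together, the two theorems determine the best possible error for each number of iterations.

\begin{corollary}\label{minimax}
Let $r(D)\le\rho(D)/c^2$. For $n\ge1$ put $h_n=\inf\{h\in(0,D]\colon N(h)\le n\}$, with $h_n=D$ if this set is empty. Consider all problems satisfying (C1)--(C4) and $d\le D$. The least worst-case expected error $\n{\hat x-\x}$ of a method with $n$ rounds lies between two positive absolute multiples of $\sqrt{Dh_n}$. The upper bound is attained by Algorithm~\ref{alg} with $R_0=D$ and $\la_0=D/\rho(D)$.
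\end{corollary}
\begin{proof}
By Lemma~\ref{scaling}, $h_n\ge D/n>0$. Let $h=2^{19}h_n$. If $h\le D$, then $n\ge N(2h_n)\ge2^{18}N(h)\ge2^{17}N(h)+168$, and Theorem~\ref{upper} gives $\n{x_n-\x}^2\le800Dh$. If $h>D$, this bound follows from $\n{x_n-\x}\le d$. For the lower bound take $h=h_n/(8c)$. Then $N(h)\ge4cN(h_n/2)>4cn$, and Theorem~\ref{lower} applies.
\end{proof}

For $\rho(t)=Lt^\nu$ and $r(h)=\mu h^\theta$, the function $\sigma(h)$ is of order $h^{(1+\theta)/(1+\nu)}$, $h^{2\theta/(1+\nu)}$ or $h^{\theta/\nu}$ as $h\to0$, according as $\gamma=0$, $0<\gamma<\infty$ or $\gamma=\infty$. This gives the table in Section~\ref{intro}.

The optimality proved here is in the worst case over infinite-dimensional problems, and the hard problem depends on the number of rounds. The numerical constants have not been optimized, and we report no computational experiments.

\end{document}
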